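# Exact Computational Limits of Low-Multilinear-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a planted tensor of low multilinear rank can be estimated in polynomial time. The core tensor is arbitrary, and its entries may scale as different powers of the dimension $N$. The answer is the least solution of a matrix fixed-point equation with a source term of order $N^{-1/2}$. This solution gives the optimal principal angles and the optimal squared error, leading constants included. They are attained by an algorithm that does not know the core. Under the hypergraphic planted clique hypothesis, no polynomial-time estimator does better, even if it knows the core. For every core, the two bounds match outside an arbitrarily small proportion of signal-to-noise exponents. As a consequence, sharp computational phase transitions occur at every polynomial scale strictly between $1$ and the rank-one threshold $N^{(d-2)/4}$.

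## 1. Introduction

The components of a low-rank signal rarely have comparable strengths. For matrices this causes no difficulty, since each component is found or lost according to its own singular value. For tensors, the components interact. Once a factor is known, even roughly, contracting the data with it lowers the order of the remaining problem and may expose much weaker components. This paper computes the outcome of that process.

### 1.1 Estimation with an Arbitrary Core Tensor

We observe a tensor of order $d\ge3$,
$$\mathcal T=\mathcal P+N^{-1/2}\mathcal N\in\mathbb R^{n_1\times\dots\times n_d},\qquad \mathcal P=[\![\mathcal H;X_1,\dots,X_d]\!].\tag{1}$$
The noise $\mathcal N$ has independent standard Gaussian entries, $\mathcal H$ is an $r_1\times\dots\times r_d$ core, and each $X_\ell$ has orthonormal columns.

Lebeau, Chatelain and Couillet (2025) compute the alignments achieved in this model by the truncated multilinear SVD (MLSVD). They also note that higher-order orthogonal iteration (HOOI) can succeed before all principal directions are visible in the unfoldings. The signal strength at which this happens depends on the core in a way they leave undetermined.

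We address the underlying question. **For a given core, what are the best alignments and the smallest error that any efficient algorithm can achieve?**

### 1.2 Related Work

The rank-one model is due to Montanari and Richard (2014). Unfolding methods succeed at strength $N^{(d-2)/4}$ (Ben Arous, Huang and Huang, 2023; Feldman and Donoho, 2023). The constant in this threshold can be lowered by spending more polynomial time (Li, 2025).

The closest earlier result is that of Zhang and Xia (2018). They show that HOOI is minimax rate-optimal when the *smallest* singular value of the unfoldings exceeds this threshold. Below it, they derive from hypergraphic planted clique that *some* signal is hard to estimate. Zhou and Chen (2023) allow large condition numbers but keep an assumption on the smallest singular value. These results do not classify cores with both strong and weak components.

For a fixed core, Chen, Mourrat and Xia (2022) compute the free energy. Approximate message passing (AMP) is then described by state evolution (Lesieur et al., 2017), which Cheng et al. (2026) prove for general cores and a fixed number of iterations. Tabanelli et al. (2025) use state evolution to exhibit sequential recovery in a matrix–tensor model. In matrix models, AMP is optimal among first-order methods (Celentano, Montanari and Wu, 2020) and, under a stability condition, among low-degree polynomials (Fu et al., 2026).

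Without its source term, our equation is the state evolution for a Gaussian prior. We show that, with this term, it holds at all scales at once and describes all polynomial-time algorithms. In rank one, the role of a squared overlap $N^{-1/2}$ is already visible in Anandkumar et al. (2017).

### 1.3 Summary of Contributions

- We give a polynomial-time algorithm that attains the least solution of Equation (2) for every signal (Theorem 4).
- We reduce hypergraphic planted clique to the task of beating this solution, for every core (Theorem 5). The hypothesis concerns only exponents, but the conclusion has exact constants.
- We show that the two bounds match at most signal-to-noise ratios (Proposition 6).
- We exhibit sharp computational transitions at a continuum of scales (Corollary 7).

Section 2 introduces the tools, Section 3 states the results and Section 4 describes the algorithm and the reduction. Most proofs are in the appendices.

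## 2. Preliminaries

### 2.1 General Notations

The order $d$ and the ranks are fixed, and $r=\max_\ell r_\ell$. We assume $c_\ell=n_\ell/N\in[c_0,1]$ and $\|\mathcal H\|_F\le N^{C_0}$ for constants $c_0,C_0>0$. Otherwise the core depends on $N$ arbitrarily.

The letters $C,c$ denote positive constants, and $K$ denotes a quantity bounded by a fixed power of $\log N$. All three may change from line to line. We take $N$ large, and "w.h.p." means with probability tending to one. We write $T^{(\ell)}$ for an unfolding, $s_q(\cdot)$ for the $q$-th largest singular value and $\Pi_V$ for an orthogonal projector. The orthogonal complement of $V$ in $V'$ is $V'\ominus V$.

A *tuple* is a family $M=(M_\ell)_{\ell\le d}$ of $r_\ell\times r_\ell$ matrices. Operations and the semidefinite order apply mode by mode. Set
$$\Gamma_\ell(M)=\frac1{c_\ell}H^{(\ell)}\Big(\bigotimes_{k\ne\ell}M_k\Big)H^{(\ell)\top},\qquad \mathcal E(M)=c_\ell\langle M_\ell,\Gamma_\ell(M)\rangle_F .$$
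The number $\mathcal E(M)$ does not depend on $\ell$. Both maps are multilinear, and they are nondecreasing on positive semidefinite tuples. The differential of $\Gamma$ at $Q$ is $\mathrm d\Gamma_Q$.

### 2.2 Alignments and the Fixed-Point Equation

For a subspace $V\subset\mathbb R^{n_\ell}$, let
$$Q(V)=X_\ell^\top\Pi_VX_\ell,\qquad E(V)=I-Q(V),\qquad J(V)=E(V)^{-1}-I .$$
Their eigenvalues are the squared cosines, sines and cotangents of the principal angles $\theta_{\ell,1}\le\dots\le\theta_{\ell,r_\ell}$ between $V$ and the span of $X_\ell$. If $E$ is singular, $E^{-1}$ is read as a quadratic form equal to $+\infty$ outside the range of $E$.

Projecting $\mathcal P$ on $\bigotimes_\ell V_\ell$ leaves the squared error $\operatorname{Err}(Q(V))$, where
$$\operatorname{Err}(Q)=\|\mathcal H\|_F^2-\mathcal E(Q).$$

Let $F(S)=S(I+S)^{-1}$, so that $Q=F(J)$. This map is operator monotone. For $\lambda,\delta>0$, consider the equation
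$$S=\delta I+\lambda\,\Gamma(F(S)).\tag{2}$$
The iterates of the right-hand side started from zero increase to the least solution $S(\lambda,\delta)$. It is nondecreasing in both parameters. It lies below every *supersolution*, meaning every $S'\succeq0$ with $S'\succeq\delta I+\lambda\Gamma(F(S'))$.

### 2.3 The Computational Hypothesis

As is customary in reductions to Gaussian models, algorithms may use real arithmetic, eigendecompositions and Gaussian samples. Tests may receive advice depending only on $N$. In our case, this advice is the core and quantities determined by it.

**Hypothesis 1 (Hypergraphic planted clique).** *Consider the random $d$-uniform hypergraph on $N$ vertices with edge probability $1/2$, with or without a clique planted on a uniform set of $\lceil N^{1/2-\gamma}\rceil$ vertices. For every $\gamma\in(0,1/2)$, the advantage of every randomized polynomial-time test between these two laws tends to zero.*

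See Zhang and Xia (2018), Luo and Zhang (2020) and Brennan and Bresler (2020) for this hypothesis and its variants.

### 2.4 Adaptive Contractions

Let $A_\ell=X_\ell^\top P^{(\ell)}$. For a subspace $B\subset\bigotimes_{k\ne\ell}\mathbb R^{n_k}$, set $\Gamma_\ell[B]=c_\ell^{-1}A_\ell\Pi_BA_\ell^\top$. In particular, $\Gamma_\ell[\bigotimes_{k\neq\ell}V_k]=\Gamma_\ell(Q(V))$. Both main proofs use a tensor Krylov process (compare Savas and Eldén, 2013).

**Definition 2 (Exploration).** An exploration grows subspaces $V_\ell\subset\mathbb R^{n_\ell}$ and $B_\ell\subset\bigotimes_{k\ne\ell}V_k$, starting from zero, by two kinds of move.

- A *free move* adds a vector to some $V_\ell$.
- A *query* picks a unit vector $b\in(\bigotimes_{k\ne\ell}V_k)\ominus B_\ell$. It adds $b$ to $B_\ell$ and the answer $T^{(\ell)}b$ to $V_\ell$.

Moves may depend on the signal, on past answers and on randomness independent of $\mathcal N$.

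By induction, given the past, the noise remains standard Gaussian on the orthogonal complement of $\mathcal L=\sum_\ell\mathbb R^{n_\ell}\otimes B_\ell$. This is the conditioning argument of Bolthausen (2014).

**Lemma 3 (Additivity).** *Fix $\eta\in(0,1)$. Suppose that an exploration passes from $(V,B)$ to $(V',B')$ with at most $m$ queries, where $m$, $x$ and all dimensions are at most $K$. Put $\zeta=C_\eta(m+x)/N$. With probability at least $1-2e^{-x}$,*
$$(1+\zeta)E(V')^{-1}\succeq E(V)^{-1}+(1-\eta)(\Gamma[B']-\Gamma[B]),$$
*and, if there is no free move,*
$$(1-\zeta)E(V')^{-1}\preceq E(V)^{-1}+(1+\eta)(\Gamma[B']-\Gamma[B]).$$

*Proof.* Suppose that $X_\ell a+w$ is added to $V_\ell$, where $w\neq0$ is orthogonal to $V_\ell$ and to $X_\ell$. Then $E$ decreases by $Eaa^\top E/(a^\top Ea+\|w\|^2)$. By the Sherman–Morrison formula on the range of $E$,
$$E^{-1}\ \text{ increases by exactly }\ aa^\top/\|w\|^2.\tag{3}$$
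For a query, $V_\ell^\perp\otimes b$ is orthogonal to $\mathcal L$. Modulo $V_\ell$, the answer therefore has the above form with $a=A_\ell b+N^{-1/2}E^{-1/2}z$. Given the past, $z$ is standard Gaussian on the range of $E$, and $N\|w\|^2$ is chi-squared with $n_\ell-O(K)$ degrees of freedom.

Apply Young's inequality to $aa^\top$ and sum over the queries, using $\sum\|z\|^2\le C(m+x)$. Free moves can only increase $E^{-1}$. ∎

## 3. Computational Limits under the General Spiked Tensor Model

### 3.1 Main Results

Fix $\varepsilon\in(0,1/4)$ and set
$$\delta_\pm=N^{-1/2\pm\varepsilon},\qquad S^\pm=S(1\pm\varepsilon,\delta_\pm),\qquad Q^\pm=F(S^\pm).$$

**Theorem 4 (Achievability).** *There is a randomized polynomial-time algorithm that receives $\mathcal T$, $N$ and the ranks, and returns subspaces $\hat U_\ell$ of dimension $r_\ell$ and a tensor $\hat{\mathcal P}$. For every sequence of signals, w.h.p., for all $\ell$ and $q$,*
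$$\sin^2\theta_{\ell,q}\le\frac{1+\delta_+}{1+s_q(S^-_\ell)},\qquad \|\hat{\mathcal P}-\mathcal P\|_F^2\le(1+o(1))\operatorname{Err}(Q^-)+\frac KN .$$

*Proof.* See Appendix B. ∎

**Theorem 5 (Hardness).** *Assume Hypothesis 1. Take any sequence of cores, and let the $X_\ell$ be independent and uniformly distributed. Consider any polynomial-time estimator, possibly depending on the core, that returns subspaces $\hat V_\ell$ of dimension $N^{o(1)}$ and a tensor $\hat{\mathcal P}$. Then w.h.p. $Q(\hat V)\preceq Q^+$, and*
$$\sin^2\theta_{\ell,q}\ge\frac1{1+s_q(S^+_\ell)},\qquad \|\hat{\mathcal P}-\mathcal P\|_F^2\ge(1-o(1))\operatorname{Err}(Q^+).$$

*Proof.* See Appendix C. ∎

The least solution can jump at a phase transition, so $S^-$ and $S^+$ are not always close. The next result shows that this is exceptional.

**Proposition 6 (The bounds match).** *For each $\eta\in(0,1/2)$ there is $\varepsilon>0$ such that the following holds for large $N$ and every core $\mathcal H$. For all $u\in[-1,1]$ outside a set of measure $\eta$, the core $N^u\mathcal H$ satisfies*
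$$S^-\preceq S^+\preceq(1+\eta)S^-+N^{-1/2+\eta}I,\qquad \operatorname{Err}(Q^+)\ge(1-d\eta)\operatorname{Err}(Q^-).$$

*Proof.* See Appendix D. ∎

### 3.2 Sharp Transitions at Every Scale

If $\|\mathcal H\|_F\le N^{(d-2)/4-\eta}$ and $\varepsilon$ is small, then $2\delta_+I$ is a supersolution. Thus *every* such core is hard. Strong components change the picture.

**Corollary 7.** *Let $n_\ell=N$, $r_\ell=3$, $0<a<1/4$ and $\beta>0$. Let the nonzero entries of the core be*
$$\mathcal H_{1\dots1}=\mathcal H_{2\dots2}=N^d,\qquad \mathcal H_{3\dots3}=\beta N^{(d-2)a},\qquad \mathcal H_{i(\ell)}=N^{-a}\quad(\ell\le d-2),$$
*where the index $i(\ell)$ equals $3$ in position $\ell$, $2$ in position $d$ and $1$ elsewhere.*

1. *If $\beta>1$, a squared error arbitrarily close to $3d$ is achievable in polynomial time.*
2. *If $\beta<1$, then in the setting of Theorem 5 every polynomial-time estimator has w.h.p. a squared error of at least $(1-o(1))\beta^2N^{2(d-2)a}$.*
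3. *If the entries $N^{-a}$ are set to zero, this lower bound holds for every $\beta$.*

*Proof.* See Appendix D. ∎

The best low-multilinear-rank approximation has squared error $O(1)$ for every core, by the uniform noise bound of Lebeau et al. (2025). The obstruction in items 2 and 3 is therefore computational. Items 1 and 3 show that a perturbation of vanishing norm can remove it.

## 4. Attaining the Limits in Polynomial Time

### 4.1 The Algorithm

Querying all of $\bigotimes_kV_k$ would make the dimensions grow too fast. We therefore query only a small subspace carrying almost all of the alignment. This subspace is unknown, but it has a short description. The proof uses the dyadic merging of Bentley and Saxe (1980).

**Lemma 8 (Summaries).** *Fix $\eta>0$. Let $V^0\subset\dots\subset V^\tau\subset\mathbb R^{n_\ell}$ be revealed in order, with $\tau$ and $\dim V^0$ of order $\log N$ and with increments of bounded dimension. There is an efficient online rule that reads $O(\log N)$ bits of advice in total and returns subspaces $U^t\subset V^t$ of dimension at most $r$. An adviser who knows $X_\ell$ can choose the bits online so that $Q(U^t)\succeq(1-\eta)Q(V^t)$ for all $t$.*

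*Proof.* Let $\dim W=m$. Round an orthonormal basis of the range of $\Pi_WX_\ell$ to a grid of mesh $c\gamma/\sqrt m$ in $W$. Its span $U$ satisfies $Q(U)\succeq(1-\gamma)Q(W)$, and there are at most $(C/\gamma)^{mr}$ possibilities. Call $U$ a *level-$v$ summary* of $W$ when $\gamma=\eta2^{-v}/5$.

Let $U^0$ and $W_{t,0}$ be level-$0$ summaries of $V^0$ and $V^t\ominus V^{t-1}$. For $v\ge1$ with $2^v\mid t$, let $W_{t,v}$ be a level-$v$ summary of $W_{t-2^{v-1},v-1}\oplus W_{t,v-1}$. For the largest $v\ge0$ with $2^v\mid t$, let $U^t$ be a level-$v$ summary of $U^{t-2^v}\oplus W_{t,v}$.

The map $Q$ is additive over orthogonal sums. Each increment, and $V^0$, reaches $U^t$ through at most two summaries of each level, so the total loss is below $\eta$. The advice has length $O(\log N)+\sum_v\tau2^{-v}O(v+1)=O(\log N)$. ∎

Set $\eta=\varepsilon/(10d)$, $\delta_0=N^{-1/2}$, $\tau=\lceil2dr\eta^{-1}\log N\rceil$ and $\sigma^2=(\tau+2)/\eta$.

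**Algorithm 1.**

1. *Initialization.* Split $\mathcal T$ as in Appendix A into a main copy of weight $1-\eta$ and copies $\mathcal T_0,\dots,\mathcal T_{\tau+1}$ of weight $\sigma^{-2}$. Draw uniform subspaces $V_\ell^0$ of dimension $\lceil C_1\log N\rceil$, where $C_1$ is a large constant.

2. *Runs.* For each advice string of Lemma 8, explore the main copy from $V^0$. In round $t=0,\dots,\tau-1$, compute the summaries $U^t_k$ and do the following for each $\ell$.
   - (a) Make the queries that add $\bigotimes_{k\ne\ell}U_k^t$ to $B_\ell$.
   - (b) Add to $V_\ell$ the $r_\ell$ dominant eigenvectors of $T_t^{(\ell)}\Omega T_t^{(\ell)\top}$, where
$$\Omega=\bigotimes_{k\ne\ell}(\Pi_{V_k^t}+\delta_0I)-\bigotimes_{k\ne\ell}\Pi_{V_k^t}.$$

3. *Selection.* For each $\ell$, start from $\hat B_\ell=0$ and $\hat V_\ell=0$. Choose the run whose final $B_\ell$ maximizes $\hat\psi(\hat B_\ell+B_\ell)$, where
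$$\hat\psi(B)=\sum_{q\le r_\ell}\log\Big(\delta_++\big[c_\ell^{-1}s_q^2(T_\tau^{(\ell)}\Pi_B)-\sigma^2\big]^+\Big).$$
   Add its final $B_\ell$ and $V_\ell$ to $\hat B_\ell$ and $\hat V_\ell$. Do this $\lceil\log^2N\rceil$ times.

4. *Output.* Let $\hat U_\ell\subset\hat V_\ell$ be the dominant $r_\ell$-dimensional left singular subspace of $\Pi_{\hat V_\ell}T_{\tau+1}^{(\ell)}\Pi_{\hat B_\ell}$. Let $\hat{\mathcal P}$ be the projection of $\mathcal T_{\tau+1}$ on $\bigotimes_\ell\hat V_\ell$.

There are polynomially many runs. Step 2(a) is a version of HOOI that keeps its past iterates. Step 2(b) mixes the MLSVD with all partially contracted unfoldings, giving each uncontracted mode the weight $N^{-1/2}$. This is the origin of the source term in (2).

### 4.2 Discussion on the Reduction

To prove hardness, we let an oracle explore the tensor until it almost reaches a stable solution of (2) below $S^+$. The unexplored data then consist of blocks of orders $1,\dots,d$ in the unknown parts of the factors.

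The blocks of order other than two are weak enough to be generated from a planted clique. The blocks of order two are too strong for this, but stability makes them subcritical. The posterior given these blocks is then a Gaussian law conditioned on an event of inverse-polynomial probability, up to a vanishing error. We hide the clique in that Gaussian vector.

## 5. Concluding Remarks

Under Hypothesis 1, Equation (2) describes polynomial-time estimation for every core of bounded multilinear rank. Two limitations remain. First, the exponent in the running time of Algorithm 1 depends on $\varepsilon$, $d$ and $r$, and we do not claim that the algorithm is practical. Second, the source term is located only up to $N^{\pm\varepsilon}$. Transitions triggered by the source itself, such as the rank-one threshold, are therefore located only up to their exponent.

## Appendix A. More Tools

**Splitting.** Take weights $p_j>0$ with sum one and independent standard Gaussian arrays $G_j$. If $Y$ has standard Gaussian noise, the arrays $Y+p_j^{-1/2}G_j-\sum_ip_i^{1/2}G_i$ have the same mean as $Y$. Their noises are independent, with variances $1/p_j$.

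**Concentration.** Let $G$ be a standard Gaussian matrix with $p$ rows, and let $\Omega\succeq0$. With probability at least $1-2e^{-x}$,
$$\|G\Omega G^\top-(\operatorname{Tr}\Omega)I\|\le C\big(\sqrt{p+x}\,\|\Omega\|_F+(p+x)\|\Omega\|\big).\tag{4}$$
This is the inequality of Laurent and Massart (2000), applied on a $1/4$-net of the sphere.

We equip tuples with the inner product $\langle R,R'\rangle_c=\sum_\ell c_\ell\langle R_\ell,R'_\ell\rangle_F$.

**Lemma 9.** *Let $Q\succeq0$, let $M$ be symmetric, and define $\mathcal J(R)=M\,\mathrm d\Gamma_Q[MRM]\,M$ on all real tuples. Then $\mathcal J$ is self-adjoint. If $\mathcal J(\Psi)\preceq\rho\Psi$ for some $\Psi\succ0$, then $\|\mathcal J\|\le\rho$.*

*Proof.* The form $\langle R,\mathcal JR'\rangle_c$ is the Hessian of $\mathcal E$ at $Q$ evaluated on $MRM$ and $MR'M$, so it is symmetric. Each $\mathcal J(R)_\ell$ is a sum of terms $ZR_kZ^\top$ with fixed matrices $Z$. If $\max_k\|\Psi_k^{-1/2}R_k\Psi_k^{-1/2}\|\le1$, Cauchy–Schwarz gives
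$$|x^\top\mathcal J(R)_\ell y|^2\le(x^\top\mathcal J(\Psi)_\ell x)(y^\top\mathcal J(\Psi)_\ell y).$$
Hence $\mathcal J$ has norm at most $\rho$ for this weighted norm. Its spectral radius, which equals $\|\mathcal J\|$, is thus at most $\rho$. ∎

**Lemma 10.** *If $0\preceq Q,Q'\preceq I$, $0\le\eta\le1$ and $I-Q\preceq(1+\eta)(I-Q')$, then $\operatorname{Err}(Q')\ge(1-d\eta)\operatorname{Err}(Q)$.*

*Proof.* We have $Q'\preceq Q+\eta(I-Q)\preceq I$. Replace $Q$ by the middle tuple one mode at a time. Each replacement increases $\mathcal E$ by at most $\eta\,\mathcal E(I,\dots,I-Q_\ell,\dots,I)\le\eta\operatorname{Err}(Q)$. ∎

**Lemma 11 (Adding the source).** *Fix $0<\lambda<\lambda_1$ and $\varepsilon>0$, and let $0<\delta\le1$. Let $J\succ0$ and $Q=F(J)$, and let $\Pi$ be the spectral projector of $J$ on $(0,\delta]$. Suppose that*
$$\lambda_1\Gamma(Q)\preceq J,\qquad \Gamma(Q+\delta\Pi)-\Gamma(Q)\preceq K\delta I.$$
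*Then $S(\lambda,\delta N^{-\varepsilon})\preceq\lambda\Gamma(Q)+\delta I$.*

*Proof.* The coefficients of the polynomial $u\mapsto\Gamma(Q+u\Pi)$ are positive semidefinite. The coefficient of $u^j$, $j\ge1$, is therefore at most $K\delta^{1-j}I$.

By the pigeonhole principle, there is $\alpha\in[\delta N^{-\varepsilon},\delta N^{-\varepsilon/2}]$ such that no $J_\ell$ has an eigenvalue in $(\alpha,\alpha N^{\varepsilon/(2dr)})$. Let $\Pi'\preceq\Pi$ project on the eigenvalues at most $\alpha$. Put
$$\bar J=J(I-\Pi'),\qquad \bar Q=Q(I-\Pi'),\qquad \mathcal J(R)=\Pi'\,\mathrm d\Gamma_{\bar Q}[\Pi'R\Pi']\,\Pi'.$$
Since $\mathrm d\Gamma_{\bar Q}[Q\Pi']\preceq\Gamma(Q)$, we have $\lambda_1\mathcal J(Q)\preceq J\Pi'\preceq(1+\alpha)Q$. Lemma 9 gives $\|\mathcal J\|\le(1+\alpha)/\lambda_1$.

Fix $\lambda_2\in(\lambda,\lambda_1)$ and let $\Psi=3\sum_{j\ge0}(\lambda_2\mathcal J)^j(\Pi')$. Then $0\preceq\Psi\preceq C\Pi'$ and $\lambda_2\mathcal J(\Psi)=\Psi-3\Pi'$. Set $S'=\bar J+\alpha\Psi$, so that $F(S')\preceq\bar Q+\alpha\Psi$. The coefficient bounds give
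$$\Gamma(F(S'))\preceq\Gamma(Q)+\alpha M+o(\alpha)I,\qquad 0\preceq M=\mathrm d\Gamma_{\bar Q}[\Psi]\preceq KI.$$
By Young's inequality, $\lambda M\preceq\lambda_2\Pi'M\Pi'+K(I-\Pi')$. Therefore
$$\delta N^{-\varepsilon}I+\lambda\Gamma(F(S'))\preceq\tfrac{\lambda}{\lambda_1}\bar J+\alpha\Pi'+\alpha(\Psi-3\Pi')+K\alpha(I-\Pi')+2\alpha I\preceq S',$$
where the last step uses the spectral gap. So $S'$ is a supersolution, and
$$S(\lambda,\delta N^{-\varepsilon})\preceq\delta N^{-\varepsilon}I+\lambda\Gamma(F(S'))\preceq\lambda\Gamma(Q)+K\alpha I.$$
Finally, $K\alpha\le\delta$. ∎

## Appendix B. Proof of Theorem 4

### B.1 One Run Reaches the Fixed Point

Consider the run whose advice is chosen by the adviser of Lemma 8. It is an exploration, and it coincides with one of the enumerated runs. Write $Q^t=Q(V^t)$. Since $\Omega\succ0$, the eigenspace in step 2(b) has a conditional density. Hence every $E(V^t)$ is almost surely invertible.

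*The spectral step.* Given the past, $\|\Omega\|\le2^d\delta_0$ and $\|\Omega\|_F\le K$. Let $Y=T_t^{(\ell)}\Omega^{1/2}$, and let $\Pi$ project on the row space of $A_\ell\Omega^{1/2}$. By (4), except with probability $e^{-cN}$:

- the pure-noise matrix $Y(I-\Pi)Y^\top$ is within $K\delta_0$ of a multiple of the identity;
- the noise part of $Y\Pi$ has squared norm at most $K\delta_0$.

The matrix $Y\Pi Y^\top$ has rank at most $r_\ell$. By Weyl's inequality, every unit $u$ orthogonal to the $r_\ell$ dominant eigenvectors of $YY^\top$ satisfies $\|\Pi Y^\top u\|^2\le2K\delta_0$. Hence $\|\Omega^{1/2}A_\ell^\top X_\ell^\top u\|^2\le K\delta_0$, and so
$$\operatorname{Tr}\,E(V_\ell^{t+1})\big[\Gamma_\ell(Q^t+\delta_0I)-\Gamma_\ell(Q^t)\big]\le K\delta_0.\tag{5}$$

*A round with little progress.* W.h.p., $Q^0\succeq\frac{C_1\log N}{2N}I$. The product $\prod_\ell\det Q^t_\ell$ is then nondecreasing within $[N^{-dr},1]$. By the choice of $\tau$, some $t<\tau$ satisfies $Q^{t+1}\preceq(1+\eta)Q^t$. Let $Q,E,J$ refer to $V^{t+1}$.

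Apply Lemma 3 with $x=\log N$, from $V^0$ to the end of each round. The resulting $\zeta=O(\log N/N)$ does not depend on $C_1$, so $J(V^0)\succeq\zeta I$ when $C_1$ is large. Accounting for the weight of the main copy and for Lemma 8, we obtain
$$J\succeq(1-3\eta)\Gamma[B^{t+1}]\succeq\lambda_1\Gamma(Q),\qquad \lambda_1=1-3d\eta>1-\varepsilon.\tag{6}$$

Next, expand $c_\ell\operatorname{Tr}[\Gamma_\ell(Q+\delta_0E)-\Gamma_\ell(Q)]$. Each term is $\delta_0^{|D|}\mathcal E(M)$, where $M$ has $I$ in mode $\ell$, $E$ on a nonempty set $D$ of other modes, and $Q$ elsewhere. Keep $E_j$ for one $j\in D$, bound the other $E_k$ by $I$, and bound $Q$ by $2Q^t$. Up to a constant, the result is one of the terms of (5) for mode $j$. Hence $\Gamma(Q+\delta_0E)-\Gamma(Q)\preceq K\delta_0I$.

The spectral projector of $J$ on $(0,\delta_0]$ is at most $2E$. Lemma 11 therefore applies and gives
$$S^-\preceq(1-\varepsilon)\Gamma(Q)+\delta_0I.\tag{7}$$

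### B.2 Selection

Step 3 involves only sums of at most $\lceil\log^2N\rceil$ runs. There are $\exp O(\log^3N)$ such sums. They have dimension at most $K$ and are independent of the noise in $\mathcal T_\tau$.

For such a sum $B$, let $Y$ be the restriction of $T_\tau^{(\ell)}$ to $B$. Apply (4) with $x=\log^4N$. Simultaneously for all $B$, the matrix $X_\ell^\top Y$ is within $K\delta_0$ of the restriction of $A_\ell$, and $Y^\top(I-X_\ell X_\ell^\top)Y$ is within $K\delta_0$ of $\sigma^2c_\ell I$. Consequently,
$$\hat\psi(B)=\psi(B)+o(1),\qquad \psi(B)=\log\det(\delta_+I+\Gamma_\ell[B]).$$
The range of $\psi$ has length $O(\log N)$, so some greedy step increases $\psi$ by $o(1)$. At that step, adding the run of Section B.1 would also have increased it by $o(1)$. Thus
$$\delta_+I+\Gamma[B^{t+1}]\preceq(1+o(1))(\delta_+I+\Gamma[\hat B]).$$

A fixed list of runs, performed one after another, is itself an exploration. By a union bound, Lemma 3 with $x=\log^4N$ holds for all these lists. Put $M=(1-3\eta)\Gamma[\hat B]$. Together with (6) and (7), this yields
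$$M\succeq S^--o(\delta_+)I,\qquad E(\hat V)\preceq(1+\delta_0)(I+M)^{-1}.\tag{8}$$

### B.3 Output

By (8), $E(\hat V)\preceq(1+\delta_+)(I-Q^-)$. The noise in $\hat{\mathcal P}$ has squared norm at most $K/N$, so Lemma 10 gives the error bound.

The matrix defining $\hat U_\ell$ is a signal of rank at most $r_\ell$ plus a noise of squared norm at most $K/N$. Hence $\Delta=E(\hat U_\ell)-E(\hat V_\ell)$ satisfies $\|M_\ell^{1/2}\Delta M_\ell^{1/2}\|\le K/N$.

The claim on $\theta_{\ell,q}$ is trivial if $s_q(S_\ell^-)\le\delta_+$. Otherwise $\mu=s_q(M_\ell)\ge\delta_+/2$. On unit vectors in the span of the $q$ dominant eigenvectors of $M_\ell$, the form $E(\hat U_\ell)$ is at most
$$\frac{1+\delta_0}{1+\mu}+\frac{K}{N\mu}\le\frac{1+o(\delta_+)}{1+s_q(S_\ell^-)}.$$
The Courant–Fischer theorem concludes the proof. ∎

## Appendix C. Proof of Theorem 5

### C.1 A Stable Trajectory

**Lemma 12.** *There are deterministic tuples $0=S^0\preceq\dots\preceq S^{t_*}$, with $t_*\le K$, that have the following properties. Write $Q^t=F(S^t)$, $Q=Q^{t_*}$ and $E=I-Q$.*

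1. *For $1\le t<t_*$,*
$$S^{t+1}-S^t\succeq(1+\tfrac\varepsilon4)[\Gamma(Q^t)-\Gamma(Q^{t-1})]+N^{-1+\varepsilon/3}(I+S^{t+1}).$$
2. *$\frac12\delta_+I\preceq S^{t_*}\preceq(1-\frac\varepsilon4)S^+$.*
3. *$\operatorname{Tr}E_\ell[\Gamma_\ell(Q)-\Gamma_\ell(Q^{t_*-1})]\le N^{-1/2-\varepsilon/3}$.*
4. *The map $\mathcal J(R)=E^{1/2}\mathrm d\Gamma_Q[E^{1/2}RE^{1/2}]E^{1/2}$ has norm at most $(1+\frac\varepsilon4)^{-1}$.*

*Proof.* Let $\Sigma_\lambda$ be the least fixed point of
$$\Phi_\lambda(S)=\lambda\Big(\frac{\delta_+}{1+\varepsilon}I+\Gamma(F(S))\Big).$$
Then $\Sigma_{1+\varepsilon}=S^+$, and $\Sigma_\lambda/\lambda$ is nondecreasing. For $\lambda\in[1,2]$, the eigenvalues of $\Sigma_\lambda$ lie in $[\delta_+/2,N^C]$.

Put $L=\log^2N$ and $h=L^{-3}$. Apply the pigeonhole principle to $\sum_\ell\log\det(\Sigma_\lambda)_\ell$. It gives an interval $[\lambda-h,\lambda+h]\subset[1+\frac\varepsilon4,1+\frac\varepsilon2]$ with $\Sigma_{\lambda+h}\preceq(1+Lh)\Sigma_{\lambda-h}$. Write $\Phi=\Phi_\lambda$, $\Sigma=\Sigma_\lambda$ and $\Psi=\Sigma_{\lambda+h}-\Sigma$. Then
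$$\tfrac h2\Sigma\preceq\Psi\preceq Lh\Sigma,\qquad \Phi(\Sigma+\Psi)\preceq\Sigma+\Psi-\tfrac h2\Sigma.\tag{9}$$

Let $\mathcal I=\{S:\Sigma_{\lambda-h}\preceq S\preceq\Sigma_{\lambda+h}\}$. For $S\in\mathcal I$ and $Z=(I+S)^{-1}$, the first two derivatives of $F$ are $ZYZ$ and $-ZYZY'Z-ZY'ZYZ$. If $\pm Y,\pm Y'\preceq\Sigma$, both lie between $-CF(S)$ and $CF(S)$. By multilinearity, $\pm\mathrm d^2\Phi_S[Y,Y']\preceq C\Gamma(F(S))\preceq C\Sigma$. Taylor's formula and (9) give, for all $S\in\mathcal I$,
$$\mathrm d\Phi_S[\Psi]\preceq\Psi-\tfrac h2\Sigma+C(Lh)^2\Sigma\preceq\big(1-\tfrac1{3L}\big)\Psi.\tag{10}$$

Set $\nu=N^{-1/2-\varepsilon/2}$, $t_*=\lceil L^5\rceil$ and $S^{t+1}=\Phi(S^t)+t\nu\Sigma$. This sequence increases. By (9), it stays below $\Sigma+\Psi$ up to time $t_*+1$. Properties 1 and 2 follow.

Another pigeonhole argument gives $1\le t\le L^4$ with $S^{t+1}\preceq(1+h/2)S^t$. Then $\Phi_{\lambda-h}(S^t)\preceq S^t$, so the sequence lies in $\mathcal I$ from that time on. By (10), an increment bounded by $\rho\Psi$ is then followed by one bounded by $[(1-\frac1{3L})\rho+2\nu/h]\Psi$. Hence $S^{t_*+1}-S^{t_*}\preceq K\nu\Sigma$, which gives property 3.

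Finally, (10) at $S^{t_*}$ implies $\lambda\mathcal J(E^{1/2}\Psi E^{1/2})\preceq E^{1/2}\Psi E^{1/2}$. Lemma 9 gives property 4. ∎

### C.2 The Residual Model

We construct an exploration with $J(V^t)=S^t$ and $\Gamma[B^t]=\Gamma(Q^{t-1})$ for $1\le t\le t_*$.

In round $t$, add $\bigotimes_{k\ne\ell}\operatorname{range}(\Pi_{V_k^t}X_k)$ to $B_\ell$ by queries. The new $B_\ell$ contains this space and lies in $\bigotimes_{k\neq\ell}V_k^t$, so $\Gamma[B^{t+1}]=\Gamma(Q^t)$. By Lemma 3 and property 1, the new value $J'$ of $J$ satisfies $J'\preceq S^{t+1}$, w.h.p. in all rounds. If it does not, declare failure.

Now write $S_\ell^{t+1}-J'_\ell=\sum_{i\le r_\ell}a_ia_i^\top$. Successively add the vectors $X_\ell a_i+w_i$, where $w_i$ is a uniform unit vector orthogonal to $X_\ell$ and to the current $V_\ell$. By (3), this makes $J$ exactly $S^{t+1}$.

Let $(V,B)$ be the final state. Write
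$$X_\ell=\Pi_{V_\ell}X_\ell+\Xi_\ell E_\ell^{1/2},$$
where $\Xi_\ell$ is an orthonormal frame in $V_\ell^\perp$. For $D\subset\{1,\dots,d\}$, let $\mathcal W_D$ be the tensor product with factors $V_\ell^\perp$ for $\ell\in D$ and $V_\ell$ otherwise. When $D=\{\ell\}$, remove from it the subspace $V_\ell^\perp\otimes B_\ell$, on which $\mathcal T$ vanishes. Then $\mathcal T=\sum_D\mathcal T_D$ with $\mathcal T_D\in\mathcal W_D$. Call $(V,B,(\Pi_{V_\ell}X_\ell)_\ell,\mathcal T_\emptyset)$ the *transcript*.

**Given the transcript, the frames $\Xi_\ell$ are independent and uniform.** Indeed, the law of $\omega=(X,\mathcal N,V,B)$ and the failure event are invariant under $\prod_\ell O(n_\ell)$. Let $R$ be uniform in the pointwise stabilizer of the $V_\ell$, and let $g$ be an independent uniform element of the whole group. Then $(g\omega,gRg^{-1})$ has the law of $(\omega,R)$. So $R\omega$ has the law of $gR\omega$, which is the law of $\omega$. Since $R$ fixes the transcript and randomizes the frames, the claim follows.

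For $D\ne\emptyset$, the space $\mathcal W_D$ is orthogonal to $\mathcal L+\mathcal W_\emptyset$. Given the transcript and $\Xi$, we therefore have
$$\mathcal T_D=\Lambda_D(\Xi)+\text{independent Gaussian noise of covariance }I/N.$$
Here $\Lambda_D(\Xi)$ is the contraction of a tensor determined by the transcript with the $\Xi_\ell$, $\ell\in D$. Let $e_D$ be the squared Frobenius norm of that tensor.

Let $Y$ and $\Lambda$ collect the blocks with $|D|=2$. For arbitrary matrices $\Xi_\ell,\Xi'_\ell$ with columns in $V_\ell^\perp$, put $R_\ell=\Xi_\ell^\top\Xi'_\ell$. Then, by property 4,
$$\langle\Lambda(\Xi),\Lambda(\Xi')\rangle=\mathfrak q(R):=\tfrac12\langle R,\mathcal JR\rangle_c\le\frac{\|R\|_c^2}{2(1+\varepsilon/4)}.\tag{11}$$
In particular, $e_D\le C$ when $|D|=2$.

For $|D|\ge2$, the number $e_D$ is $\mathcal E$ evaluated at $E$ on $D$ and at $Q$ elsewhere. Property 2 gives $E\preceq2Q/\delta_+$, so $e_D\le C\delta_+^{2-|D|}$. For $D=\{\ell\}$, the number $e_D/c_\ell$ is the trace in property 3. Altogether,
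$$Ne_D\le N^{|D|/2-\varepsilon/3}\qquad\text{whenever }|D|\notin\{0,2\}.\tag{12}$$

### C.3 The Blocks of Order Two

Fix the transcript. For unconstrained $\Xi$, write the polar decomposition as $\Xi_\ell=\bar\Xi_\ell G_\ell^{1/2}$. Let $\mathcal G=\{\|G-I\|_c\le N^{-d}\}$. Replacing a spherical constraint by a Gaussian weight is a classical idea (Berlin and Kac, 1952). We need a version that loses only a polynomial factor.

**Lemma 13.** *One can compute from $Y$ a symmetric matrix $\Theta$ such that, w.h.p. over $Y$:*

1. *$\Theta\succeq cI$;*
2. *the centered Gaussian law $\gamma_Y$ on $\Xi$ with covariance $\Theta^{-1}/N$ satisfies $\gamma_Y(\mathcal G)\ge N^{-C}$;*
3. *under $\gamma_Y(\cdot\mid\mathcal G)$, the law of $\bar\Xi$ is within $o(1)$ in total variation of the posterior of the frames given $Y$.*

*Proof.* Let $n'_\ell=\dim V_\ell^\perp$ and $c'_\ell=(n'_\ell-r_\ell-1)/N$. We use two standard formulas (Eaton, 1989).

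- Lebesgue measure on $\Xi$ is proportional to $\prod_\ell(\det G_\ell)^{Nc'_\ell/2}\,\mathrm dG\,\mathrm d\bar\Xi$, where $\mathrm d\bar\Xi$ is the uniform probability measure.
- The overlap $R_\ell$ of two independent uniform frames has a density proportional to $\det(I-R_\ell^\top R_\ell)^{(n'_\ell-2r_\ell-1)/2}$ on $\{\|R_\ell\|<1\}$, with normalizing factor at most $N^C$.

Let $\mathcal R(Y)$ be the likelihood ratio of $Y$ with respect to pure noise, whose expectation we denote by $\mathbb E_0$. The second formula and (11) give
$$\mathbb E_0\mathcal R^2=\mathbb E\,e^{N\mathfrak q(R)}\le N^C.\tag{13}$$

Put $M_\ell=c'_\ell I+c_\ell\mathcal J(I)_\ell$ and define
$$\mu(\mathrm d\Xi)=\exp\Big\{N\langle Y,\Lambda(\Xi)\rangle-\tfrac N2\mathfrak q(I)-\tfrac N2\sum_\ell\langle M_\ell,G_\ell-I\rangle_F\Big\}\prod_\ell(\det G_\ell)^{Nc'_\ell/2}\,\mathrm dG\,\mathrm d\bar\Xi .$$
Its Lebesgue density is proportional to $\exp(-\frac N2\langle\Xi,\Theta\Xi\rangle)$, which defines $\Theta$.

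W.h.p., $\|Y\|_F\le N$ and $\mathcal R(Y)\ge1/N$. On $\mathcal G$, replacing $G$ by $I$ then changes the displayed density by a factor $1+o(1)$. This gives $\mu(\mathcal G)\ge N^{-C}$. It also proves item 3 once item 1 is known.

Under the measure $\mathbb E_0\mu$, the variable $R=G-I$ has density
$$\exp\tfrac N2\Big\{\mathfrak q(R)+\sum_\ell c'_\ell\big[\log\det(I+R_\ell)-\operatorname{Tr}R_\ell\big]\Big\}.$$
By (11), this is at most $e^{-cN\|R\|_c^2}$ on $\{\|R\|_c\le2\eta_0\}$, for a small constant $\eta_0$. Let $\mathcal S_0=\{\|R\|_c\le\eta_0\}$ and $\mathcal S_1=\{\eta_0<\|R\|_c\le2\eta_0\}$. Apply Markov's inequality under pure noise, and transfer it to $Y$ by Cauchy–Schwarz and (13). W.h.p.,
$$N^{-C}\le\mu(\mathcal G)\le\mu(\mathcal S_0)\le N^C,\qquad \mu(\mathcal S_1)\le e^{-cN}.\tag{14}$$

Let $\phi$ be a unit eigenvector of $\Theta$ with eigenvalue $a$. On a line parallel to $\phi$, the density of $\mu$ is proportional to $e^{-Nau^2/2}$, where $u=\langle\Xi,\phi\rangle$. The sets $\mathcal S_0$ and $\mathcal S_1$ lie in a bounded ball, on which $G$ is Lipschitz. If the line meets $\mathcal S_0$, start at its point in $\mathcal S_0$ with largest $|u|$ and increase $|u|$. The line then crosses $\mathcal S_1$ along a segment of length at least $c$. Fubini's theorem gives
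$$\mu(\mathcal S_1)\ge c\,e^{-CN\max(a,0)}\mu(\mathcal S_0).$$
Comparison with (14) gives $a\ge c$, which is item 1.

Finally, take a function equal to $1$ on $\mathcal S_0$ and to $0$ outside $\mathcal S_0\cup\mathcal S_1$, with bounded gradient. The Gaussian Poincaré inequality gives
$$\gamma_Y(\mathcal S_0)\,\gamma_Y\big((\mathcal S_0\cup\mathcal S_1)^c\big)\le C\gamma_Y(\mathcal S_1).$$
By (14), $\gamma_Y(\mathcal S_0)=1-o(1)$. Hence $\gamma_Y(\mathcal G)\ge\mu(\mathcal G)/(2\mu(\mathcal S_0))\ge N^{-C}$. ∎

### C.4 The Reduction

Suppose that $Q(\hat V)\not\preceq Q^+$ with probability at least $p_0>0$ for infinitely many $N$. We construct a test that contradicts Hypothesis 1 with $\gamma=\varepsilon/(6d)$.

Fix disjoint vertex sets $I_0,I_1,I_2$ of size $\lfloor c_0N/3\rfloor$. W.h.p., the planted clique $\mathcal C$ meets each of them in a number of vertices of order $N^{1/2-\gamma}$. Condition on such a $\mathcal C$. By enumeration, we may assume that we know its first vertices $w_1,\dots,w_{d-1}$ in $I_0$ and the number $\kappa=|\mathcal C\cap I_1|$. Let $\xi=\kappa^{-1/2}\mathbf 1_{\mathcal C\cap I_1}$.

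**Gaussian tensors from the clique.** This step uses the devices of Ma and Wu (2015), Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2020). Put $m=1/\log N$, and let $\varphi$ be the standard Gaussian density.

For each nonempty $I\subset I_1$ with $|I|\le d$, read the hyperedge $I\cup\{w_1,\dots,w_{d-|I|}\}$. If it is present, sample from $\varphi(x-m)$. Otherwise sample, by rejection, from the density proportional to $[2\varphi(x)-\varphi(x-m)]^+$. The negative part has superpolynomially small mass. Up to $o(1)$ in total variation, we thus obtain independent unit-variance Gaussians with means $m\mathbf 1_{I\subset\mathcal C}$.

Split each of them into $(2d)^d$ copies, and use a new copy for each tensor entry whose set of indices is $I$. For every nonempty $D$, this yields an independent tensor
$$\mathcal Y_D=m_D\,\xi^{\otimes|D|}+\text{standard Gaussian noise},$$
where $m_D$ is known and $m_D^2\ge N^{|D|/2-\varepsilon/6}/K$.

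**One trial.** Generate an independent instance of (1) and run the exploration of Section C.2. Keep only the transcript and $Y$, and compute $\Theta$.

Let $n=\sum_\ell n'_\ell r_\ell$. Draw a uniform isometry $O:\mathbb R^{I_1}\to\mathbb R^n$ and $\rho>0$ with $N\rho^2\sim\chi^2(n)$. The unobserved vector
$$\Xi=\rho\,\Theta^{-1/2}O\xi$$
has law $\gamma_Y$. Abort if the exploration fails, if $\Theta\not\succeq cI$, or if $\rho>C$. The last event has probability at most $e^{-cN}$.

For $|D|\notin\{0,2\}$, we have $\Lambda_D(\Xi)=L_D\xi^{\otimes|D|}$, where $L_D$ is a known linear map with $\|L_D\|^2\le Ce_D$. By (12), the tensor $m_D^{-1}L_D\mathcal Y_D$ has mean $\Lambda_D(\Xi)$ and covariance at most $I/N$. Add independent Gaussian noise to make the covariance exactly $I/N$, and call the result $\mathcal T_D$. Assemble all the blocks and run the estimator.

**What a trial achieves.** Call the trial *guided* if, given $Y$ as in Lemma 13, the pair $(\rho,O)$ is drawn conditionally on $\Xi\in\mathcal G$. On $\mathcal G$, we have $\sqrt N\|\Lambda_D(\Xi)-\Lambda_D(\bar\Xi)\|_F=o(1)$. By Lemma 13, a guided trial therefore reproduces Model (1) up to $o(1)$ in total variation, with factors $\Pi_{V_\ell}X_\ell+\bar\Xi_\ell E_\ell^{1/2}$.

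Let $U_\ell$ be an orthonormal basis of $(V_\ell+\hat V_\ell)\ominus V_\ell$. Then
$$E(\hat V_\ell)\succeq E(V_\ell+\hat V_\ell)\succeq\big(1-\|\bar\Xi_\ell^\top U_\ell\|^2\big)E_\ell .$$
If $\|\bar\Xi_\ell^\top U_\ell\|^2\le\varepsilon\delta_+/20$ for all $\ell$, then property 2 of Lemma 12 and $S^+\succeq\delta_+I$ give $Q(\hat V)\preceq Q^+$. Hence, with probability at least $p_0-o(1)$, some entry of some $\Xi_\ell^\top U_\ell$ has square at least $\delta_+N^{-o(1)}$.

Each such entry is a known linear form in $\xi$ of bounded norm. After normalization, the guided trial thus lists a unit vector $y$ with
$$\langle y,\xi\rangle^2\ge N^{-1/2+\varepsilon-o(1)}.\tag{15}$$

For fixed $\xi$ and $(\mathcal Y_D)$, an ordinary trial succeeds with at least $N^{-C}$ times the success probability of a guided one, by Lemma 13. So $N^{C+1}$ ordinary trials list such a vector with overall probability at least $p_0-o(1)$.

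**The test.** For $i\in I_1$ and $j\in I_2$, let $\sigma_{ij}=\pm1$ record the presence of the hyperedge $\{i,j,w_1,\dots,w_{d-2}\}$. These hyperedges have not been used. For every listed $y$, form the set
$$\Big\{j\in I_2:\Big|\sum_{i\in I_1}y_i\sigma_{ij}\Big|>\log N\Big\}.$$
The sum has mean $\sqrt\kappa\langle y,\xi\rangle\mathbf 1_{j\in\mathcal C}$. Under (15), Hoeffding's inequality shows that the set equals $\mathcal C\cap I_2$ w.h.p.

Accept if any of these sets is a clique with at least $N^{1/4}$ vertices. Without planting, w.h.p. no such clique exists. The test runs in polynomial time and has advantage at least $p_0-o(1)$ infinitely often, a contradiction. This proves $Q(\hat V)\preceq Q^+$ w.h.p., and hence the bound on the angles.

### C.5 The Squared Error

Let $e=\|\hat{\mathcal P}-\mathcal P\|_F$ and $m=\lceil\log N\rceil$. Let $\hat\Pi_\ell$ project on the $m$ dominant left singular vectors of $\hat P^{(\ell)}$. Since $P^{(\ell)}$ has rank at most $r$, we have $s_{m+1}(\hat P^{(\ell)})\le e/\sqrt{m-r}$.

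The tensor $\mathcal D=\mathcal P-[\![\mathcal P;\hat\Pi_1,\dots,\hat\Pi_d]\!]$ is the orthogonal sum of the tensors
$$[\![\mathcal P;\hat\Pi_1,\dots,\hat\Pi_{\ell-1},I-\hat\Pi_\ell,I,\dots,I]\!].$$
The $\ell$-th of these has an $\ell$-th unfolding of rank at most $r$, with columns in the kernel of $\hat\Pi_\ell$. Hence $|\langle\hat{\mathcal P},\mathcal D\rangle|\le o(1)\,e\|\mathcal D\|_F$, and
$$\|\mathcal D\|_F^2=\langle\mathcal P,\mathcal D\rangle\le(1+o(1))\,e\,\|\mathcal D\|_F.$$
Section C.4, applied to the ranges of the $\hat\Pi_\ell$, gives $\|\mathcal D\|_F^2\ge\operatorname{Err}(Q^+)$ w.h.p. ∎

## Appendix D. Proofs of Proposition 6 and Corollary 7

### D.1 Proposition 6

Here $C$ does not depend on $\varepsilon$ or $\eta$. Let $\Sigma(u)$ be $S(1,\delta_-)$ for the core $N^u\mathcal H$. Changing $\lambda$ amounts to shifting $u$. The function $\sum_\ell\log\det\Sigma_\ell(u)$ is nondecreasing and varies by at most $C\log N$ on $[-2,2]$. For $h\le1$, Markov's inequality gives
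$$\Sigma(u+h)\preceq N^{Ch/\eta}\,\Sigma(u-h)$$
outside a subset of $[-1,1]$ of measure $\eta/2$. Fix $u$ for which this holds with both $h=2\varepsilon/\log N$ and $h=2d\varepsilon$. From now on, work with the core $N^u\mathcal H$.

Set $g=N^{3\varepsilon}$, $\delta=g\delta_-$, $J=S(1+2\varepsilon,\delta_-)$ and $J'=S(1+2\varepsilon,\delta)$. The first choice of $h$ gives $J\preceq e^{C\varepsilon/\eta}S^-$. Since $F(gS)\preceq gF(S)$, the tuple $g\,S((1+2\varepsilon)g^{d-2},\delta_-)$ is a supersolution of the equation defining $J'$. The second choice of $h$ thus gives $J\preceq J'\preceq N^{C\varepsilon/\eta}J$.

Let $Q=F(J)$, $Q'=F(J')$ and $E'=I-Q'$. Let $\Pi$ be the spectral projector of $J$ on $(0,\delta]$. For small $\varepsilon$, we have $\Pi J'\Pi\preceq I$, and hence $\Pi\preceq2E'$.

We claim that $\Gamma(Q'+\delta E')-\Gamma(Q')\preceq C\delta I$. Since $\delta E'\preceq Q'$, it suffices to bound $\mathcal E$ at a tuple with $I=Q'_\ell+E'_\ell$ in mode $\ell$, $E'_j$ in another mode $j$, and $Q'$ elsewhere.

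The term with $Q'_\ell$ is $c_j\operatorname{Tr}E'_j\Gamma_j(Q')\le r$. In eigenbases of $Q'_\ell$ and $Q'_j$, with eigenvalues $q_a$ and $q'_b$, the other term is $\sum_{a,b}w_{ab}(1-q_a)(1-q'_b)$ with $w_{ab}\ge0$. The diagonal entries of (2) give
$$w_{ab}q'_b\le\frac{q_a}{1-q_a},\qquad w_{ab}q_a\le\frac{q'_b}{1-q'_b}.$$
Their product shows that each summand is at most one. This proves the claim.

It follows that $\Gamma(Q+\delta\Pi)-\Gamma(Q)\preceq C\delta I$. Lemma 11, with $\lambda_1=1+2\varepsilon$ and $\lambda=1+\varepsilon$, gives $S^+\preceq J+\delta I$. Taking $\varepsilon$ small proves the first assertion, and Lemma 10 proves the second. ∎

### D.2 Corollary 7

The positions of any two nonzero entries differ in at least two indices, so the least solution of (2) is diagonal. In each mode, its first two entries are asymptotic to $\lambda N^{2d}$. The third entries $s_\ell$, with $q_\ell=F(s_\ell)$, satisfy
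$$s_\ell=\delta+\lambda(1-o(1))N^{-2a}\mathbf 1_{\ell\le d-2}+\lambda\beta^2N^{2(d-2)a}\prod_{k\ne\ell}q_k .$$
Take $\varepsilon$ small, and put $w=\lambda\beta^2\prod_{\ell\le d-2}(N^{2a}q_\ell)$.

If $\beta>1$, then $w\ge1+c$. From $s_{d-1}\ge wq_d$ and $s_d\ge wq_{d-1}$, we get $s_{d-1},s_d\ge w-1$. For $\ell\le d-2$, we then have $s_\ell\ge wq_{d-1}q_d\ge c$. All the $q_\ell$ are thus bounded below, which forces $s_\ell\sim\lambda\beta^2N^{2(d-2)a}$. Each diagonal entry of the core contributes $d/\lambda+o(1)$ to the error, and the other entries contribute $o(1)$. Theorem 4 gives item 1.

If $\beta<1$, take $s_\ell=(1+2\varepsilon)N^{-2a}$ for $\ell\le d-2$, $s_{d-1}=s_d=C\delta_+$, and first two entries equal to $N^{3d}$. Since $\delta_+=o(N^{-2a})$, this is a supersolution for a large constant $C$. Without the entries $N^{-a}$, the choice $s_\ell=2\delta_+$ for all $\ell$ works for every $\beta$. In both cases $q_\ell\to0$, and Theorem 5 gives items 2 and 3. ∎

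## References

- A. Anandkumar, Y. Deng, R. Ge and H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.
- G. Ben Arous, D. Z. Huang and J. Huang. Long random matrices and tensor unfolding. *Ann. Appl. Probab.*, 2023.
- J. L. Bentley and J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Phys. Rev.*, 1952.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
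- H. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.
- B. Cheng, Z. Chen, W. Zuo, L. Cheng, E. Y. Lam and Y.-C. Wu. Rigorous state evolution for general-core asymmetric multilinear AMP. arXiv:2612.32051, 2026.
- M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
- M. J. Feldman and D. L. Donoho. Sharp recovery thresholds of tensor PCA spectral algorithms. *NeurIPS*, 2023.
- D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- H. Lebeau, F. Chatelain and R. Couillet. A random matrix approach to low-multilinear-rank tensor approximation. *JMLR*, 26, 2025. arXiv:2402.03169.
- T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.
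- Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.
- Y. Luo and A. R. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
- A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
- B. Savas and L. Eldén. Krylov-type methods for tensor computations I. *Linear Algebra Appl.*, 2013.
- H. Tabanelli, P. Mergny, L. Zdeborová and F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664, 2025.
- A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.
- Y. Zhou and Y. Chen. Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. arXiv:2303.06198, 2023.
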